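\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\tr}{tr}

\title{One Wrong Label, Two Wrong Labels:\\ Approximation Thresholds for ReLU Network Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Pilanci showed that max-margin training of two-layer ReLU networks is solvable in polynomial time on orthogonal separable data, and approximable within $\sqrt{\pi/2}$ when the two classes are negatively correlated. We ask what remains of these guarantees when a few labels are wrong. The answer depends on whether the errors lie in one class or in both. (i) On negatively correlated data, one flipped label makes the approximation threshold exactly $\sqrt{2\pi}$. Every smaller factor is NP-hard, and every larger factor is achievable in randomized polynomial time, even with $O(\log n)$ flips in one class. (ii) On orthogonal separable data, one flipped label moves the threshold from $1$ into the interval $[1.710,1.754]$. (iii) With one flipped label in each class of an orthogonal separable dataset, every constant factor is NP-hard. Moreover, training on any dataset with inverse polynomial margin reduces to this case, at the loss of a factor $2+\epsilon$.
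\end{abstract}

\noindent\textbf{Keywords:} ReLU networks, label noise, semidefinite programming, hardness of approximation

\section{Introduction}

Wang and Pilanci \cite{WP} classify the difficulty of training a regularized two-layer ReLU network by the signs of the inner products between samples. Their tractable classes require every pair of samples, or every pair with opposite labels, to have the right sign. One wrong label is enough to leave these classes. It is therefore natural to ask how the complexity of training depends on the number of labels that must be corrected to return to them.

One might expect that $k$ wrong labels can be handled by enumerating the behavior of the neurons on $k$ points. We show that this fails already for $k=1$, and we describe what happens instead.
\begin{itemize}
\item If all $k$ errors lie in one class, there is a constant-factor approximation whose running time is exponential only in $k$.
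\item One error already makes it NP-hard to improve this constant on negatively correlated data. On orthogonal separable data, the constant is optimal to within $2.5\%$.
\item With one error in each class, orthogonal separable data can simulate general data, and no constant factor is achievable.
\end{itemize}
Table~\ref{tab} lists the resulting factors.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Data before flipping & No flip \cite{WP} & $1$ to $O(\log n)$ flips in one class & One flip per class\\
\midrule
Single class & $\le\sqrt{\pi/2}$ & $\sqrt{\pi/2}$ & not applicable\\
Orthogonal separable & $1$ & between $1.710$ and $1.754$ & no constant\\
Negative correlation & $\le\sqrt{\pi/2}$ & $\sqrt{2\pi}$ & no constant\\
\bottomrule
\end{tabular}
\caption{The infimum of the factors achievable in randomized polynomial time, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$.}\label{tab}
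\end{table}

\subsection{Related work}

The closest work is \cite{WP}, which builds on the convex formulation of \cite{PE}. Besides the first column of Table~\ref{tab}, it states a hardness factor of $\sqrt{84/83}\approx1.006$. Its rounding returns a gated ReLU network, whereas ours returns an ordinary one. For general data, \cite{WP} estimates the optimal value within $(1-c)^{-1}\sqrt{\pi/2}$ in terms of a geometric ratio $c^*$. The hypothesis is printed as $c\le\min\{c^*,1/c^*\}$, but the proof needs the reverse inequality. With that reading, the estimate is consistent with our lower bounds.

Orthogonal separability was introduced in \cite{PL} to study gradient flow. The description of the dual constraint by zonotopes appears in \cite{Bach}, and the parameterized complexity of related zonotope problems is studied in \cite{FGHS}. Kim and Pilanci \cite{KP} obtain an $O(\sqrt{\log n})$ approximation for the squared loss on Gaussian data. A semidefinite relaxation of training is evaluated empirically in \cite{PBY}. The hardness results of \cite{GKMR} concern the training error at fixed width. Max-margin networks with noisy labels have been studied statistically, for example in \cite{FVBS}. We know of no earlier approximation thresholds in terms of the number of wrong labels.

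Our rounding uses the Gaussian identity behind Nesterov's $\pi/2$ theorem \cite{Nes}. Our reductions start from the subspace of Bri\"et, Regev and Saket \cite{BRS}, which follows \cite{GRSW}, and the dense test vectors below are theirs. Bhattiprolu \cite{Bha} combines this subspace with sparse test vectors, and with a form of identity \eqref{eq:pair}, to prove hardness of subspace distortion.

\subsection{Overview of our results}

The data are $x_1,\dots,x_n\in\mathbb Q^d$ with labels $y_i\in\{-1,1\}$. A network of arbitrary width and its cost are
\[
f(x)=\sum_j c_j(x\cdot u_j)_+,\qquad R(f)=\sum_j|c_j|\,\|u_j\|.
\]
After each neuron is optimally rescaled, $R(f)$ equals the weight decay $\frac12\sum_j(c_j^2+\|u_j\|^2)$. The max-margin problem is
\begin{equation}\label{eq:primal}
P=\min_f R(f)\quad\text{s.t.}\quad y_if(x_i)\ge1\quad(i\in[n]).
\end{equation}
We study the following task, where $\rho-1$ is the relative error in the terminology of \cite{WP}.

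\medskip\noindent\texttt{Approx-Primal} with factor $\rho$
\begin{itemize}
\item Input: a dataset for which \eqref{eq:primal} is feasible.
\item Goal: a feasible network $f$ with $R(f)\le\rho P$.
\end{itemize}

A dataset has \emph{negative correlation} if $x_i\cdot x_j\le0$ whenever $y_i\ne y_j$. It is \emph{orthogonal separable} if also $x_i\cdot x_j\ge0$ whenever $y_i=y_j$. It is \emph{single-class} if all labels agree. Label flips are \emph{one-sided} if all flipped samples come from the same class. The algorithm is not told which labels were flipped.

Throughout, $\alpha=\sqrt{\pi/2}$ and $\gamma$ is a standard Gaussian, so that $\E|\gamma|=1/\alpha$.

\begin{theorem}[main results]\label{thm:main}
Fix $\epsilon\in(0,1)$.
\begin{itemize}
\item Suppose that a single-class, orthogonal separable or negatively correlated dataset undergoes at most $k$ one-sided flips, where $k\ge1$. Then \texttt{Approx-Primal} is solvable in randomized time $(2/\epsilon)^{O(k)}$ times a polynomial, with factor $\alpha+\epsilon$, $\alpha+\frac12+\epsilon$ or $2\alpha+\epsilon$, respectively.
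\item After a single flip, it is NP-hard to estimate $P$ within $\alpha-\epsilon$, $1.710$ or $2\alpha-\epsilon$, respectively.
\item After one flip in each class of an orthogonal separable dataset, it is NP-hard to estimate $P$ within any constant. A factor $\rho$ for these datasets gives a factor $(2+\epsilon)\rho$ for all datasets containing both labels, in time polynomial in the input size, $\rho$ and the inverse margin $P\max_i\|x_i\|$.
\end{itemize}
\end{theorem}

These statements are proved as Theorems~\ref{thm:one}, \ref{thm:alg}, \ref{thm:two} and \ref{thm:univ}. The single-class case makes no geometric assumption: it covers every dataset whose smaller class has at most $k$ samples.

\section{Convex duality and the effect of a wrong label}\label{sec:dual}

For $\lambda\in\R^n_{\ge0}$ put $F_\lambda(u)=\sum_i\lambda_iy_i(x_i\cdot u)_+$. Every feasible network satisfies $\sum_i\lambda_i\le\sum_jc_jF_\lambda(u_j)$. Hence
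\begin{equation}\label{eq:dual}
|F_\lambda(u)|\le h\|u\|\ \text{ for all }u\qquad\Longrightarrow\qquad P\ge h^{-1}\sum_i\lambda_i .
\end{equation}
The least such $h$ is the Hausdorff distance between the two zonotopes of \cite{Bach,WP}. We call $\sum_i\lambda_i$ the \emph{mass} of the certificate $F_\lambda$.

We repeatedly use the identity
\begin{equation}\label{eq:pair}
(s+t)_++(s-t)_+-2s_+=(|t|-|s|)_+ .
\end{equation}
It shows why one label matters. Consider a tight cluster of positive samples $z\pm a$, and give its center $z$ a negative label. The left side of \eqref{eq:pair}, with $s=z\cdot u$ and $t=a\cdot u$, is then a certificate. The large common component $z$ no longer increases its value, and the arbitrary offsets $a$ take over.

\section{Hardness after one flipped label}\label{sec:one}

Let $\theta$ be the unique positive solution of
\begin{equation}\label{eq:theta}
\E(|\gamma|-\theta/2)_+^2=\theta^2 .
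\end{equation}
With $t=\theta/2$ and $\Phi$ the Gaussian distribution function, the left side is $2(1+t^2)\Phi(-t)-2t\Phi'(t)$. At $t=0.3664$ it is below $0.5366$, while $4t^2>0.5369$. Thus $\theta<0.7328$ and $\alpha/\theta>1.710$.

\begin{theorem}\label{thm:one}
Let $\epsilon>0$. On datasets obtained by one flip from single-class, orthogonal separable or negatively correlated data, it is NP-hard to estimate $P$ within $\alpha-\epsilon$, $\alpha/\theta-\epsilon$ or $2\alpha-\epsilon$, respectively.
\end{theorem}

\subsection{Dense and sparse test vectors}

We use the following known result, in which $\E_v$ is the uniform average over $V$.

\begin{theorem}[{\cite[Section 3]{BRS}}]\label{thm:brs}
For every $\eta_0>0$ there is an integer $r$ such that, given a finite set $V$ and a rational subspace $L\subseteq(\R^r)^V$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Yes: $L$ contains a vector $w$ all of whose blocks $w_v$ are standard basis vectors.
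\item No: $\E_v\|w_v\|_\infty\le\eta_0(\E_v\|w_v\|_2^2)^{1/2}$ for all $w\in L$.
\end{itemize}
\end{theorem}

This is the reduction of \cite[Section 3.1]{BRS} over the reals, with the identity map into $\ell_\infty^r$ as the test and $\tau=\eta_0/2$. The Yes vector is given in the proof of their Lemma 3.2, and the No case is their Lemma 3.3.

Fix a perfect square $T\ge4$ and let $H=L\oplus\dots\oplus L$, with $T$ summands. An element $w\in H$ has blocks $w_v\in\R^{r\times T}$. Put
\[
\|w\|^2=\E_v\|w_v\|_F^2,\qquad S(w)=\E_v\|w_v\|_F\le\|w\|.
\]
We define random vectors $a,b\in H$ through their inner products with $w\in H$:
\[
a\cdot w=\sum_{j,t}\xi_{jt}\,w_v(j,t),\qquad b\cdot w=\sqrt T\sum_j\xi_j\,w_v(j,t_j).
\]
Here $v\in V$, the signs $\xi_{jt},\xi_j$ and the columns $t_j\in[T]$ are independent and uniform. We call $a$ dense and $b$ sparse. Both distributions are symmetric, and each is uniform on a list of $O(|V|)$ vectors.

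\begin{lemma}\label{lem:test}
For every $T$ and $\eta>0$, the following holds when $\eta_0$ is small enough.
\begin{itemize}
\item Yes: there are orthonormal $w_1,\dots,w_T\in H$ with $|a\cdot w_t|=1$ for all $a$ and $t$. For every $b$, one of the numbers $b\cdot w_t$ is $\pm\sqrt T$ and the others vanish.
\item No: for all $w\in H$ and all $1$-Lipschitz $\psi:\R\to\R$, both $\E\psi(a\cdot w)$ and $\E\psi(b\cdot w)$ are within $\eta\|w\|$ of $\E\psi(\|w_v\|_F\,\gamma)$.
\end{itemize}
\end{lemma}

Let $(b_\omega)_{\omega\in\Omega}$ be the list of sparse vectors, repeated so that $|\Omega|$ is a perfect square. The input space is $U=L^2(\Omega)$ with the uniform probability measure. A rational scaling identifies it with Euclidean space.

Since $\E\,b\cdot w=0$ and $\E(b\cdot w)^2=\|w\|^2$, the map $w\mapsto(b_\omega\cdot w)_\omega$ embeds $H$ isometrically in $U$. Its image is orthogonal to the constant function $e\equiv-1$, a unit vector. We regard $H$ as a subspace of $U$, with orthogonal projection $\Pi$. Define $\delta_\omega\in U$ by $\delta_\omega\cdot u=u(\omega)$. These vectors are pairwise orthogonal, and they satisfy $\delta_\omega\cdot e=-1$ and $\Pi\delta_\omega=b_\omega$. We write $\|u\|_1=\E_\omega|u(\omega)|$.

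\begin{lemma}\label{lem:soft}
In the No case, $S(\Pi u)\le\frac\theta2\|u\|_1+(\theta+\eta)\|u\|$ for all $u\in U$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:one}.

\subsection{Proof of Theorem \ref{thm:one}}

Take a rational $\eta\in(0,1)$. Let $D\ge T$ be an integer bounding the norms of all $a$, $b$ and $\delta_\omega$, and put $M=D^2/\eta$. Define
\begin{align*}
\D_1&=\{(Me+a,+1)\}_a\cup\{(Me,-1)\},\\
\D_2&=\D_1\cup\{(M\delta_\omega,-1)\}_\omega,\\
\D_3&=\D_1\cup\{(M(b-\eta e),-1)\}_b .
\end{align*}
If the label of $Me$ is changed to $+1$, then $\D_1$ is single-class, $\D_2$ is orthogonal separable, and $\D_3$ has negative correlation. For the last claim, note that $(Me+a)\cdot(b-\eta e)\le D^2-M\eta=0$.

We may assume that all $a$ and $b$ have norm at least $1$ and that no $a$ equals a $b$, since otherwise the answer is No. Distinct samples in each dataset are then not collinear. The functions $u\mapsto(x\cdot u)_+$ have different kinks, so they are linearly independent and the datasets are feasible.

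\paragraph{The Yes case.}
Let $\bar w=T^{-1/2}\sum_tw_t$, so that $\|\bar w\|=1$ and $|b\cdot\bar w|=1$. Consider
\[
f(x)=\frac2T\sum_t|x\cdot w_t|-\frac{(x\cdot e)_+}M-\frac3{\sqrt T}\sum_\pm\big(x\cdot(\pm\bar w-e)\big)_+ .
\]
The last sum vanishes on $\D_1$, so $f(Me+a)=1$ and $f(Me)=-1$. On the other samples of $\D_2$ and $\D_3$, the first term is $2M/\sqrt T$ and the last sum is at least $M$. There $f\le-M/\sqrt T\le-1$. An absolute value takes two neurons, so in all three datasets
\begin{equation}\label{eq:yes}
P\le4+10/\sqrt T .
\end{equation}

\paragraph{The No case.}
Let $u$ be a unit vector, $u_0=u\cdot e$ and $w=\Pi u$. The function
\[
G(u)=\E\big((Me+a)\cdot u\big)_+-(Me\cdot u)_+=\tfrac12\E(|a\cdot w|-M|u_0|)_+
\]
is a certificate of mass $2$. The equality follows from \eqref{eq:pair} and the symmetry of $a$. By Lemma~\ref{lem:test},
\begin{equation}\label{eq:G}
0\le2\alpha G(u)\le S(w)+\alpha\eta .
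\end{equation}
For $\D_1$, \eqref{eq:dual} now gives $P\ge4\alpha/(1+\alpha\eta)$.

For $\D_3$, use the certificate
\[
F(u)=4\alpha G(u)-2\alpha\,\E\big((b-\eta e)\cdot u\big)_+ ,
\]
whose mass is at least $8\alpha$. By Lemma~\ref{lem:test}, the subtracted term is within $4\alpha\eta$ of $S(w)$. With \eqref{eq:G}, this gives $|F(u)|\le S(w)+6\alpha\eta$. Therefore $P\ge8\alpha/(1+6\alpha\eta)$.

For $\D_2$, use the certificate
\[
F(u)=\frac{2\alpha}\theta G(u)-\Big[\tfrac12(u_0)_++\E_\omega\,u(\omega)_+\Big],
\]
whose mass is at least $4\alpha/\theta$. Since $\E_\omega u(\omega)=-u_0$, the bracket equals $\frac12\|u\|_1+\frac12(-u_0)_+$. It thus lies between $\frac12\|u\|_1$ and $1$. By \eqref{eq:G} and Lemma~\ref{lem:soft},
\[
-1\le F(u)\le\frac{S(w)+\alpha\eta}\theta-\frac12\|u\|_1\le1+O(\eta).
\]
Therefore $P\ge(4\alpha/\theta)/(1+O(\eta))$. Comparing the three bounds with \eqref{eq:yes}, for large $T$ and small $\eta$, proves the theorem. \qed

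\section{Approximation under one-sided flips}\label{sec:alg}

The algorithm handles more than wrong labels. It allows $k$ arbitrary outliers, provided that they share a label.

\begin{theorem}\label{thm:alg}
Let $\epsilon,\delta\in(0,1)$ and $k\ge1$. Suppose that the positive samples form a set $X_+$, and that the negative samples are given as $X_-\cup Z$, where $|Z|\le k$ and $x\cdot x'\le0$ for all $x\in X_+$, $x'\in X_-$. Put
\[
\kappa=\begin{cases}0&\text{if $X_-$ is empty},\\ 1/2&\text{if $X_-$ is nonempty and all inner products within it are nonnegative},\\ \alpha&\text{otherwise}.\end{cases}
\]
With probability at least $1-\delta$, one can find a feasible network of cost at most $(\alpha+\kappa+\epsilon)P$. The running time is $(2/\epsilon)^{O(k)}$ times a polynomial in the input size and $\log(1/\delta)$.
\end{theorem}

This implies the first part of Theorem~\ref{thm:main}. By trying both signs, we may assume that the flips go from $+1$ to $-1$. For single-class data, let $Z$ be the negative class. Otherwise, put into $Z$ each negative sample that has a positive inner product with a positive sample. All of these were flipped. For orthogonal separable data, also add a minimum vertex cover of the graph that joins remaining negative samples with negative inner product. The remaining flipped samples form a cover, so $|Z|\le k$, and branching finds a minimum cover in time $2^k$ times a polynomial.

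The proof of Theorem~\ref{thm:alg} relaxes groups of neurons to their first two moments, while keeping their values on $Z$ exact. The lemmas and the proposition of this section are proved in Appendix~\ref{app:alg}.

\subsection{A relaxation that is exact on the outliers}

Let $E=\operatorname{span}Z$.

\begin{lemma}\label{lem:net}
One can compute a set $Q\subset E$ of size $(2/\epsilon)^{O(k)}$, within the time bound of Theorem~\ref{thm:alg}, with the following property. Every $p\in E$ with $\|p\|\le1$ is a convex combination $\sum_q\beta_qq$ of points of $Q$ within distance $\epsilon$ of $p$, such that $(z\cdot p)_+=\sum_q\beta_q(z\cdot q)_+$ for all $z\in Z$.
\end{lemma}

A \emph{relaxed neuron} is a pair $(\mu,\Sigma)$ with $\mu\in\R^d$ and $\Sigma\succeq0$. Its norm $\nu$, spread $\sigma$ and output $\phi$ are
\[
\nu=\sqrt{\|\mu\|^2+\tr\Sigma},\qquad\sigma(x)=\sqrt{x^\top\Sigma x},\qquad
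\phi(x)=\tfrac12\Big(x\cdot\mu+\sqrt{(x\cdot\mu)^2+\sigma(x)^2}\Big).
\]
In particular,
\begin{equation}\label{eq:sand}
(x\cdot\mu)_+\le\phi(x)\le(x\cdot\mu)_++\sigma(x)/2 .
\end{equation}

For a vector $q$ and a subspace $W\perp q$, a \emph{block of type $(q,W)$} is a positive semidefinite matrix $Y=\left(\begin{smallmatrix}t&m^\top\\ m&\Lambda\end{smallmatrix}\right)$ on $\R\oplus W$. It defines a relaxed neuron and a price by
\[
\mu=tq+m,\qquad\Sigma=t\Lambda-mm^\top,\qquad\operatorname{price}(Y)=\tfrac12\big(t+t\|q\|^2+\tr\Lambda\big).
\]
We have $\nu^2=t(t\|q\|^2+\tr\Lambda)\le\operatorname{price}(Y)^2$. Moreover,
\[
(x\cdot\mu)^2+\sigma(x)^2=t\,\big[t(x\cdot q)^2+2(x\cdot q)(x\cdot m)+x^\top\Lambda x\big]
\]
is a product of two nonnegative linear functions of $Y$. Hence $\phi(x)$ is concave in $Y$.

Take a block $Y_q$ of type $(q,E^\perp)$ for each $q\in Q$, and a block $Y_A$ of type $(0,\R^d)$ for each $A\subseteq Z$. They stand for the positive and the negative neurons, respectively. Consider the convex program
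\begin{equation}\label{eq:sdp}
\begin{aligned}
\min\ &\sum_q\operatorname{price}(Y_q)+\sum_A\operatorname{price}(Y_A)\\
\text{s.t. }&\sum_q\phi_q(x)-\sum_A(x\cdot\mu_A)_+\ge1&&(x\in X_+),\\
&\sum_A\phi_A(x)-\sum_q(x\cdot\mu_q)_+\ge1&&(x\in X_-),\\
&\sum_{A\ni z}z\cdot\mu_A-\sum_q(z\cdot\mu_q)_+\ge1&&(z\in Z).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:relax}
The optimal value of \eqref{eq:sdp} is at most $(1+3\epsilon)P$.
\end{proposition}

\subsection{From the relaxation to a ReLU network}

Each constraint in \eqref{eq:sdp} can be a difference of two very large numbers, so a small relative error in $\phi$ is not enough. The next lemma has a one-sided error, which vanishes where the spread does.

\begin{lemma}\label{lem:round}
Given a relaxed neuron, $O(\epsilon^{-2}\log(2n/\delta))$ Gaussian samples yield, with probability at least $1-\delta$, a network $g$ such that $R(g)\le(\alpha+\epsilon)\nu$ and $\phi\le g\le\phi+\epsilon\sigma$ on the dataset. If $\mu=0$, the output weights of $g$ are nonnegative.
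\end{lemma}

The rounded positive neurons may be too large on $X_-$. The next lemma removes the excess, and it accounts for the term $\kappa$.

\begin{lemma}\label{lem:cancel}
Given a relaxed neuron, one can find in polynomial time, with probability at least $1-\delta$, a network $h\ge0$ such that $R(h)\le(\kappa+\epsilon)\nu$, $h=0$ on $X_+$, and $h\ge\sigma/2$ on $X_-$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Solve \eqref{eq:sdp} within a factor $1+\epsilon$. Apply both lemmas to the blocks, dividing $\delta$ among the calls, and return
\[
f(x)=\sum_q\big[g_q(x)-(1+2\epsilon)h_q(x)\big]-\sum_A\big[(x\cdot\mu_A)_++h_A(x)\big].
\]
We check the three kinds of samples.
\begin{itemize}
\item On $X_+$, every $h$ vanishes and $g_q\ge\phi_q$. Thus $f\ge1$.
\item On $X_-$, \eqref{eq:sand} shows that the first bracket is at most $(x\cdot\mu_q)_+$ and that the second is at least $\phi_A(x)$. Thus $f\le-1$.
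\item For $z\in Z$ we have $\sigma_q(z)=0$, since $\Sigma_q$ is supported on $E^\perp$. Hence $g_q(z)=(z\cdot\mu_q)_+$. As every $h$ is nonnegative, $f(z)\le-1$.
\end{itemize}
Each bracket costs at most $\alpha+\kappa+O(\epsilon)$ times the price of its block. Proposition~\ref{prop:relax} gives the claim after rescaling $\epsilon$. Finite precision is treated in Appendix~\ref{app:prec}.
\end{proof}

\section{Two flipped labels and general datasets}\label{sec:two}

The corrections $h$ lower the output on $Z$, which is harmless because all outliers are negative. When the outliers carry both labels, this argument fails, and so does its conclusion.

\begin{theorem}\label{thm:two}
On datasets obtained from orthogonal separable data by flipping one label in each class, it is NP-hard to estimate $P$ within any constant factor.
\end{theorem}

\begin{proof}
Use the construction of Section~\ref{sec:one} with $T=16$, and let
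\[
\D_4=\D_1\cup\{(-Me+b,-1)\}_b\cup\{(-Me,+1)\}.
\]
This is an orthogonal separable dataset in which the two class means $\pm Me$ have been mislabeled. They form the only collinear pair, so the functions $u\mapsto(x\cdot u)_+$ remain independent and $\D_4$ is feasible.

In the Yes case, let $g_1(x)=\frac1T\sum_t|x\cdot w_t|$, and let $g_2(x)$ be the average of $T^{-1/2}|\sum_t\pm x\cdot w_t|$ over all choices of signs. Each costs $2$. We have $g_1(a)=1$, $g_1(b)=1/4$, $g_2(a)\le1$ and $g_2(b)=1$. Hence $8g_1(x)-4g_2(x)-x\cdot e/M$ is feasible, and $P\le25$.

In the No case, spread unit mass uniformly over each of the four parts of $\D_4$. By \eqref{eq:pair}, the resulting certificate is
\[
F(u)=\tfrac12\E\psi(a\cdot\Pi u)-\tfrac12\E\psi(b\cdot\Pi u),\qquad\psi(s)=(|s|-M|u\cdot e|)_+ .
\]
Lemma~\ref{lem:test} gives $|F(u)|\le\eta\|u\|$. Thus $P\ge4/\eta$, and $\eta$ is an arbitrarily small constant.
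\end{proof}

Every dataset arises from a single class by one-sided flips. Theorem~\ref{thm:two} therefore also shows that the running time in Theorem~\ref{thm:alg} cannot be polynomial in $k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We now show that two wrong labels can encode an arbitrary dataset.

\begin{theorem}\label{thm:univ}
Let $\D$ be a feasible dataset in the unit ball of $\R^d$ that contains both labels and has optimal value $P$. Let $B\ge1$ and $\epsilon\in(0,1)$. In time polynomial in the input size and $B/\epsilon$, one can construct a dataset $\D'$ of $O(nB/\epsilon)$ points in $\R^{d+2}$ such that:
\begin{enumerate}
\item[(a)] $\D'$ arises from an orthogonal separable dataset by one flip in each class;
\item[(b)] the optimal value of $\D'$ is at most $(2+\epsilon)P$;
\item[(c)] any feasible network for $\D'$ of cost $C\le B$ can be converted in polynomial time into a feasible network for $\D$ of cost at most $(1+\epsilon)C$.
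\end{enumerate}
\end{theorem}

Let $J=\lceil6B/\epsilon\rceil$, and let $K_0$ be a sufficiently large integer of order $1/\epsilon$. Put $K_j=2^jK_0$ and $K_*=K_0K_J$. The dataset $\D'$ consists of
\begin{equation}\label{eq:lift}
\begin{aligned}
&(2y_iK_j,\ sK_j,\ sx_i)&&\text{with label }y_i\qquad(i\in[n],\ j\in[J],\ s=\pm1),\\
&(\pm K_*,\ 0,\ 0)&&\text{with label }\mp1 .
\end{aligned}
\end{equation}
The first coordinate makes the data orthogonal separable. The two wrong labels prevent a network from using this coordinate to separate the classes. The $J$ scales prevent it from using the new coordinates as a bias. The proof is in Appendix~\ref{app:two}.

To obtain the last part of Theorem~\ref{thm:main}, rescale the data and run a factor-$\rho$ algorithm on $\D'$ for $B=1,2,4,\dots$. Stop when its output costs at most $B$, and apply (c). By (b), this happens once $B\ge3\rho P$, and the resulting network costs at most $(1+\epsilon)(2+\epsilon)\rho P$.

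\section{Conclusion}

The tractable classes of Wang and Pilanci tolerate logarithmically many wrong labels in one class, at the price of a larger constant factor. For negatively correlated data that factor is exactly $\sqrt{2\pi}$, and the first wrong label already forces it. One wrong label in each class removes every constant-factor guarantee. We have not determined the exact threshold for one-sided flips of orthogonal separable data, which lies between $\alpha/\theta\approx1.711$ and $\alpha+\frac12\approx1.753$. We also do not know whether the dependence on the margin can be removed from the reduction of Section~\ref{sec:two}.

\appendix

\section{Proofs in Section \ref{sec:one}}\label{app:one}

\subsection{Proof of Lemma \ref{lem:test}}

In the Yes case, let $\ell(v)$ be the position of the nonzero entry in block $v$ of the promised vector. Let $w_t$ be that vector placed in the $t$-th summand of $H$. These vectors are orthonormal. We have $a\cdot w_t=\xi_{\ell(v),t}$. The number $b\cdot w_t$ equals $\sqrt T\xi_{\ell(v)}$ if $t=t_{\ell(v)}$, and it vanishes otherwise.

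For the No case we use the $L^1$ Berry--Esseen theorem \cite[Chapter 4]{CGS}. If $\zeta_j$ are independent and centered, with total variance $s^2>0$, and $\psi$ is $1$-Lipschitz, then
\[
\Big|\E\psi\Big(\sum_j\zeta_j\Big)-\E\psi(s\gamma)\Big|\le C_0\,s^{-2}\sum_j\E|\zeta_j|^3
\]
for an absolute constant $C_0$. Conditioned on $v$, both $a\cdot w$ and $b\cdot w$ are such sums, with $s=\|w_v\|_F$ and $|\zeta_j|\le\sqrt T\|w_v\|_\infty$. Blocks with $s=0$ cause no error. Write $w=(w^1,\dots,w^T)$ with $w^t\in L$. The error, averaged over $v$, is at most
\[
C_0\sqrt T\,\E_v\|w_v\|_\infty\le C_0\sqrt T\,\eta_0\sum_t\|w^t\|\le C_0T\eta_0\|w\|.
\]
Take $\eta_0\le\eta/(C_0T)$. \qed

\subsection{Proof of Lemma \ref{lem:soft}}

Let $w=\Pi u$. Define $\hat w\in(\R^{r\times T})^V$ by normalizing each nonzero block of $w$. Let $p$ be the orthogonal projection of $\hat w$ onto $H$, for the inner product that averages over blocks. Then
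\[
S(w)=w\cdot\hat w=w\cdot p=u\cdot p,\qquad\|p\|^2=p\cdot\hat w\le S(p).
\]
With $s_v=\|p_v\|_F$, the second relation reads $\E_v(s_v^2-s_v)\le0$. It also gives $\|p\|\le1$.

Put $t=\theta/2$ and view $p$ as a function on $\Omega$. Since $|p|\le t+(|p|-t)_+$,
\[
u\cdot p\le t\|u\|_1+\|u\|\,\big\|(|p|-t)_+\big\| .
\]
The function $y\mapsto y^2-(|y|-t)_+^2$ is $\theta$-Lipschitz. The variables $p(\omega)=b_\omega\cdot p$ and $s_v\gamma$ have the same second moment. Lemma~\ref{lem:test} therefore gives
\[
\big\|(|p|-t)_+\big\|^2\le\E_v\Psi(s_v)+\theta\eta,\qquad\text{where }\Psi(s)=\E(s|\gamma|-t)_+^2 .
\]
We have $\Psi''\le2$. Gaussian integration by parts gives $\Psi'(1)=2\Pr(|\gamma|>t)$, which is at least $1$ because $t<0.37$. By Taylor's theorem, for $s\ge0$,
\[
\Psi(s)\le\Psi(1)+\Psi'(1)(s-1)+(s-1)^2\le\Psi(1)+\Psi'(1)(s^2-s).
\]
Hence $\E_v\Psi(s_v)\le\Psi(1)=\theta^2$, by \eqref{eq:theta}. It follows that $\|(|p|-t)_+\|\le\theta+\eta$. \qed

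\section{Proofs in Section \ref{sec:alg}}\label{app:alg}

Let $\Gamma u$ be the Euclidean projection of $u$ onto the cone generated by $X_-$. The vector $u-\Gamma u$ lies in the polar cone, and so does every sample in $X_+$. Therefore
\begin{equation}\label{eq:cone}
\|\Gamma u\|\le\|u\|,\qquad x\cdot\Gamma u\ge x\cdot u\quad(x\in X_-),\qquad x\cdot\Gamma u\le0\quad(x\in X_+).
\end{equation}

\subsection{Proof of Lemma \ref{lem:net}}

Let $r=\dim E\le k$. If $r=0$, take $Q=\{0\}$. Otherwise, use a rational orthogonal basis to tile $E$ by congruent boxes with sides between $\epsilon/(2\sqrt r)$ and $\epsilon/\sqrt r$. The boxes that meet the unit ball lie in the ball of radius $2$. By comparing volumes, there are $(2/\epsilon)^{O(r)}$ of them, and a search through adjacent boxes lists them.

Cut each of these boxes by the hyperplanes $z^\perp$, $z\in Z$, and let $Q$ consist of the vertices of all pieces. A vertex is determined by $r$ of at most $3k$ hyperplanes, so each box contributes at most $8^k$ vertices. Each piece has diameter at most $\epsilon$, and each function $p\mapsto(z\cdot p)_+$ is linear on it. It remains to write $p$ as a convex combination of the vertices of a piece that contains it. \qed

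\subsection{Proof of Proposition \ref{prop:relax}}

Take an optimal network with unit weight vectors. Consider a neuron $c(x\cdot u)_+$ with $c>0$. Write $u=p+w$ with $p\in E$ and $w\in E^\perp$, and take $p=\sum_q\beta_qq$ from Lemma~\ref{lem:net}. Replace the neuron by
\[
c\sum_q\beta_q\Big[\big(x\cdot(q+w)\big)_+-\big(x\cdot\Gamma(q-p)\big)_+\Big].
\]
On $X_+$ the subtracted terms vanish, so by convexity the output does not decrease. On $Z$ it does not increase, by Lemma~\ref{lem:net}. On $X_-$ it does not increase, since \eqref{eq:cone} gives $(x\cdot(q+w))_+\le(x\cdot u)_++(x\cdot\Gamma(q-p))_+$. The network thus remains feasible.

Group the positive neurons by $q$. Normalize each nonzero negative neuron to have a unit weight vector $u$, and group these neurons by $A=\{z\in Z:z\cdot u>0\}$. Each group has the form $\sum_lt_l(x\cdot u_l)_+$, where $t_l\ge0$ and $u_l=q+w_l$, with $q=0$ for the negative groups. Assign to it the block $Y=\sum_lt_l(1,w_l)(1,w_l)^\top$. Then
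\[
\mu=\sum_lt_lu_l,\qquad(x\cdot\mu)^2+\sigma(x)^2=\Big(\sum_lt_l\Big)\sum_lt_l(x\cdot u_l)^2 .
\]
By convexity and the Cauchy--Schwarz inequality,
\[
(x\cdot\mu)_+\le\sum_lt_l(x\cdot u_l)_+\le\phi(x).
\]
Also, $\sum_{A\ni z}z\cdot\mu_A$ equals the total output of the negative groups at $z$. The blocks therefore satisfy \eqref{eq:sdp}.

The price of a block is $\frac12\sum_lt_l(1+\|u_l\|^2)$. An original negative neuron contributes its cost. An original positive neuron contributes at most $c\big[\frac12(1+(1+\epsilon)^2)+\epsilon\big]\le c(1+3\epsilon)$. \qed

\subsection{Proof of Lemma \ref{lem:round}}

Let $w\sim\mathcal N(0,\Sigma)$ be independent of $\gamma$, and put $s=x\cdot\mu$. The variable $|\gamma|s+x\cdot w$ has mean $s/\alpha$. Its absolute value is distributed as $|\gamma|\sqrt{s^2+\sigma(x)^2}$. Using the symmetry of $w$ and \eqref{eq:pair}, we obtain
\[
\phi(x)=\alpha\,\E(|\gamma|s+x\cdot w)_+=s_++\alpha\,\E(|x\cdot w|-|\gamma s|)_+ .
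\]
Let $\widehat\E$ denote the average over $N$ independent copies of $(\gamma,w)$. Put $\epsilon'=\epsilon/5$ and
\[
g(x)=s_++\alpha\,\widehat\E(|x\cdot w|-|\gamma s|)_++\epsilon'\alpha\,\widehat\E|x\cdot w| .
\]
By \eqref{eq:pair}, this is the network
\[
g(x)=\frac\alpha2\,\widehat\E\sum_\pm\big(x\cdot(|\gamma|\mu\pm w)\big)_++\big(1-\alpha\widehat\E|\gamma|\big)(x\cdot\mu)_++\epsilon'\alpha\,\widehat\E\sum_\pm(\pm x\cdot w)_+ .
\]
The middle term disappears when $\mu=0$.

The variables $\alpha(|x\cdot w|-|\gamma s|)_+$ and $\alpha|x\cdot w|$ are sub-Gaussian at scale $\sigma(x)$, since the first lies between $0$ and the second. The variable $\alpha|\gamma|$ is sub-Gaussian at scale $1$. The variables $\alpha\||\gamma|\mu\pm w\|$ and $\alpha\|w\|$ are sub-Gaussian at scale $\nu$, and their means are at most $\alpha\nu$.

Take $N=O(\epsilon^{-2}\log(2n/\delta))$. By Hoeffding's inequality for sub-Gaussian variables and a union bound, with probability at least $1-\delta$ each of these $O(n)$ averages differs from its mean by at most $\epsilon'/2$ times its scale. On this event, $0\le g-\phi\le2\epsilon'\sigma$ on the dataset, and
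\[
R(g)\le\big(\alpha+\tfrac{\epsilon'}2\big)\nu+\tfrac{\epsilon'}2\nu+2\epsilon'\big(\alpha+\tfrac12\big)\nu\le(\alpha+\epsilon)\nu .
\]
\qed

\subsection{Proof of Lemma \ref{lem:cancel}}

If $X_-$ is empty, take $h=0$. If $\kappa=\alpha$, apply Lemma~\ref{lem:round} to the relaxed neuron $(0,\Sigma)$, whose output is $\sigma/2$. Then replace each weight vector $u$ by $\Gamma u$. The output weights are nonnegative, so \eqref{eq:cone} gives all the claims.

Now let $\kappa=1/2$. Choose unit vectors $e_x$ with $e_x^\top\Sigma^{1/2}x=\sigma(x)$. For any weights $\lambda_x\ge0$ on $X_-$, the Cauchy--Schwarz inequality for matrices gives
\[
\sum_x\lambda_x\sigma(x)\le\sqrt{\tr\Sigma}\,\Big(\sum_{x,x'}\lambda_x\lambda_{x'}(x\cdot x')(e_x\cdot e_{x'})\Big)^{1/2}\le\nu\Big\|\sum_x\lambda_xx\Big\| .
\]
The last step uses $x\cdot x'\ge0$. By the minimax theorem, there is a vector $u$ with $\|u\|\le\nu/2$ and $x\cdot u\ge\sigma(x)/2$ on $X_-$. Convex quadratic programming finds it. Take $h(x)=(x\cdot\Gamma u)_+$. \qed

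\subsection{Finite precision}\label{app:prec}

We have $P\ge1/\max_i\|x_i\|$. Also, $P$ is at most exponential in a polynomial of the input size. Indeed, each neuron can be split into generators of its cone in the arrangement $\{x_i^\perp\}$ without changing its values on the data. These generators can be chosen with polynomial bit length, and so can a basic feasible vector of output weights.

The constraint functions in \eqref{eq:sdp} are positively homogeneous, and they are H\"older continuous on bounded sets. Double a feasible point and add a small multiple of the identity to each block. This gives a feasible ball whose radius has bit length polynomial in the size of \eqref{eq:sdp}. The ellipsoid method \cite{GLS} therefore solves the program to the required accuracy.

The later steps use square roots, Gaussian samples and convex quadratic programs. Carrying them out with polynomially many bits changes each margin by at most $\epsilon/2$ and the cost by at most $\epsilon P$. Multiplying the final network by $1+\epsilon$ restores feasibility.

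\section{Proofs in Section \ref{sec:two}}\label{app:two}

\subsection{Proof of Theorem \ref{thm:univ}}

\paragraph{(a)}
Take two points from the first line of \eqref{eq:lift}, at scales $K$ and $K'$. Their inner product, multiplied by their labels, is at least $4KK'-KK'-1>0$. The points $(\pm K_*,0,0)$ also satisfy all the sign conditions when they are labeled $\pm1$.

\paragraph{(b)}
Take an optimal network for $\D$. For each neuron $(x\cdot w)_+$, put $\tau=\|w\|/K_0$ and replace it by the following function of $x'\in\R^{d+2}$:
\[
\big(x'\cdot(\tau,2\tau,w)\big)_++\big(x'\cdot(\tau,-2\tau,-w)\big)_+-\big(x'\cdot(2\tau,0,0)\big)_+ .
\]
This function vanishes at $(\pm K_*,0,0)$. At a sample $x'=(2yK,sK,sx)$, put $t=x\cdot w$, so that $|t|\le\tau K$. The first two pre-activations are $2\tau Ky\pm(2\tau K+t)$. For $y=1$ the function equals $(4\tau K+t)+(-t)_+-4\tau K=t_+$. For $y=-1$ it also equals $t_+$.

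Multiply the resulting network by $1+2/K_0$ and subtract $x'_1/K_*$. The subtraction gives the values $\mp1$ at $(\pm K_*,0,0)$, and it lowers every other margin by at most $2K_J/K_*=2/K_0$. The network is therefore feasible. Since $P\ge1$, its cost is at most $(2+O(1/K_0))P$.

\paragraph{(c)}
Let $f$ be feasible for $\D'$, with cost $C\le B$, weight vectors $(p_l,q_l,w_l)$ and output weights $c_l$. For $K>0$ and $x\in\R^d$ define
\[
\Delta(K,x)=\sum_lc_l\big(|q_lK+w_l\cdot x|-2|p_l|K\big)_+ .
\]
By \eqref{eq:pair}, for both $y=1$ and $y=-1$,
\[
\Delta(K,x)=f(2yK,K,x)+f(2yK,-K,-x)-2f(2yK,0,0).
\]
The two wrong labels and homogeneity give $yf(2yK,0,0)<0$. Hence
\begin{equation}\label{eq:Delta}
y_i\Delta(K_j,x_i)\ge2\qquad(i\in[n],\ j\in[J]).
\end{equation}
On the unit ball, $|\Delta(K,x)-\Delta(K,0)|\le C$. Both labels occur, so $\Delta(K_J,\cdot)$ takes both signs and $|\Delta(K_J,0)|\le C$. Since $\Delta(K,0)$ is proportional to $K$, we get $\sum_j|\Delta(K_j,0)|\le2C$.

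Put $\beta_l^\pm=\pm q_l-2|p_l|$. Then
\[
\Delta(K_j,x)-\Delta(K_j,0)=\sum_lc_l\sum_\pm\Big[(\beta_l^\pm K_j\pm w_l\cdot x)_+-(\beta_l^\pm K_j)_+\Big].
\]
Discard the terms with $w_l=0$, which vanish. Define a network $g_j$ on $\R^d$ by replacing each remaining bracket by
\[
\begin{cases}
\pm w_l\cdot x&\text{if }\beta_l^\pm K_j\ge\|w_l\|,\\
0&\text{if }\beta_l^\pm K_j\le-\|w_l\|,\\
(\pm w_l\cdot x)_+&\text{otherwise.}
\end{cases}
\]
On the unit ball, the first two replacements are exact. The third has error at most $|\beta_l^\pm|K_j<\|w_l\|$. The scales double, so for fixed $l$ and sign these errors sum over $j$ to at most $2\|w_l\|$. Altogether,
\[
\sum_j|g_j(x_i)-\Delta(K_j,x_i)|\le4C+2C=6C .
\]
By \eqref{eq:Delta}, the average $g=J^{-1}\sum_jg_j$ satisfies $y_ig(x_i)\ge2-6C/J\ge2-\epsilon$.

It remains to bound the cost. A linear replacement costs $2\|w_l\|$. Since $\beta_l^++\beta_l^-\le0$, the other bracket with the same $l$ is then replaced by zero. In every case, the two brackets together cost at most $2\|w_l\|$, so $R(g)\le2C$. The network $g/(2-\epsilon)$ is feasible for $\D$ and costs at most $(1+\epsilon)C$. \qed

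\end{document}
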